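\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Geometry of Dynamic Programs Across Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Yoshida showed that the graph, the tropical polynomial and the extended Newton
polyhedron of a dynamic program (DP) of fixed length form isomorphic semirings. We extend this
triality to finite-state recurrences, taken at all lengths at once, and prove that restriction
to a single length $L$ almost preserves distances. For recurrences with bounded labels, $n$
states, and an adjacency matrix whose $m$-th Boolean power is idempotent, the per-step Hausdorff
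distance between polyhedra changes by $O(n^{3/4}\sqrt{m/L})$ once $L\ge mn^{5/2}$. For $m\le n$
this is optimal in all three parameters. We also give a Minkowski formula, independent of the
recurrence, that approximates long polyhedra by short ones. Finally, we classify the label sets
for which exact agreement at all lengths is decidable. Already for edge weights $0,x,2x$,
equality of polynomials is decidable, while equality of functions or of decision boundaries is
not.
\end{abstract}

\section{Introduction}\label{sec:intro}

One recurrence produces an instance of a DP at every length, but a learner sees only the short
instances. Lim and Yoshida \cite{LY} describe a single instance in three languages: a
two-terminal DAG, a tropical polynomial, and an extended Newton polyhedron. Their main theorem,
the \emph{triality}, identifies these as semirings, both for formal polynomials and for the
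functions they compute. They add a complete calculus for each equivalence, and show that
substitution and series-parallel composition fail to recover long instances from short ones.

The triality concerns one length at a time. We ask: (1) How much of the geometry at all lengths
is visible at one length? (2) When do finitely many lengths determine the rest exactly?

Section~\ref{sec:triality} builds the triality for whole recurrences and answers the first
question with matching upper and lower bounds. For small $\eps$, the length needed for per-step
error $\eps$ is of order $mn^{3/2}/\eps^2$. Section~\ref{sec:extrapolation} constructs an
approximation of each long polyhedron from a short one. The closest earlier result we know is
the algorithm of Colcombet and Daviaud \cite{CD} for approximately comparing distance automata.
They allow the available transitions to depend on the input letter, whereas in a DP with real
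inputs only the costs do. We know of no earlier sharp rate in our setting. The strategy of
simulating a long input by a short one was used for transformers by Izzo, Nichani and Lee
\cite{INL}. Our simulation rests on fair division \cite{SW} and vector balancing \cite{Spencer}.

Section~\ref{sec:exact} answers the second question. Chen, Ma and Li \cite{CML} tie computable
length bounds to decidability of equivalence, and Yang et al.\ \cite{Yang} rule out such bounds
for transformers. For DPs, one obstruction comes from Krob's theorem on min-plus automata
\cite{Krob}. We find a second one, due to convexity alone, and show that there are no others.
As in the work of van Heerdt et al.\ \cite{HHOS} on a different convex semantics, the reduction
starts from probabilistic automata.

\section{The triality: one recurrence, every length}\label{sec:triality}

A \emph{label} is a pair $(\alpha,c)\in\mathbb Z_{\ge0}^d\times\R$, read as the edge weight
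$c+\langle\alpha,x\rangle$. A \emph{recurrence} $A$ is a finite directed multigraph with labeled
edges, whose vertices are called \emph{states}, together with sets of initial and final states.
It \emph{accepts} a word $w=(\alpha_1,c_1)\cdots(\alpha_T,c_T)$, $T\ge1$, if a path from an
initial to a final state spells $w$. Put $\alpha(w)=(\alpha_1,\dots,\alpha_T)$ and
$c(w)=\sum_tc_t$. Unrolling $A$ for $T$ steps, with a fresh input $x_t\in\R^d$ at step $t$, gives
a DAG with path polynomial and extended Newton polyhedron
\[
 f^A_T(x)=\min_w\bigl(c(w)+\langle\alpha(w),x\rangle\bigr),\qquad
 \Gamma^A_T=\conv\{(\alpha(w),c(w))\}+\R_{\ge0}\,e_{dT+1},
\]
where $w$ runs over the accepted words of length $T$. The formal polynomial keeps the least
coefficient for each exponent, and the retained points form its \emph{lifted support}. The
\emph{decision boundary} is the set of inputs at which two distinct exponents attain the
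minimum. Min-subset-sum, its proper-subset variant and min-subarray, the running examples of
\cite{LY}, are recurrences with one, two and three states.

Write $A\approx_{\mathrm f}A'$ if the formal polynomials agree at every length, and
$A\approx_{\mathrm v}A'$ if the functions do. Sequences $f=(f_T)_{T\ge1}$ form a semiring under
lengthwise $\oplus=\min$ and $\odot=+$. They can also be concatenated and iterated:
\[
 (f\cdot g)_T(x)=\min_{0<t<T}\bigl(f_t(x_1,\dots,x_t)+g_{T-t}(x_{t+1},\dots,x_T)\bigr),
 \qquad f^+=f\oplus(f\cdot f)\oplus\cdots.
\]
A sequence is \emph{rational} if it is built from the empty sequence and single monomials at
length one by $\oplus$, concatenation and iteration. The same definition applies to lifted
supports and to polyhedra. For polyhedra, $\oplus$ is the convex hull of the union and $\odot$
is the Minkowski sum.

For nonempty polyhedra, define the \emph{per-step distance}
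\begin{equation}\label{eq:delta}
 \delta_T(A,A')=\frac1T\,d_H\bigl(\Gamma_T^A,\Gamma_T^{A'}\bigr)
 =\sup_{x\in\R^{dT}}\frac{|f_T^A(x)-f_T^{A'}(x)|}{T\max(1,\|x\|_\infty)},
\end{equation}
where $d_H$ is the $\ell_1$ Hausdorff distance. The second equality is checked in
Appendix~\ref{app:triality}.

A recurrence has \emph{type $(n,m,B)$} if it has at most $n$ states, its Boolean adjacency matrix
satisfies $M^m=M^{2m}$, and every label has $\|\alpha\|_1+|c|\le B$. The type of a pair is that
of its disjoint union. A suitable $m\ge1$ always exists, since the powers of $M$ form a finite
semigroup. For the three examples above one can take $m=1$. All implied constants below are
absolute.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] \emph{Triality.} There is a commutative diagram of commutative idempotent semirings,
with surjective vertical maps,
\[
\begin{array}{ccccc}
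\text{recurrences}/{\approx_{\mathrm f}}&\cong&
\begin{array}{c}\text{rational sequences of}\\ \text{formal polynomials}\end{array}&\cong&
\begin{array}{c}\text{rational sequences of}\\ \text{lifted supports}\end{array}\\[6pt]
\big\downarrow&&\big\downarrow&&\big\downarrow\\[4pt]
\text{recurrences}/{\approx_{\mathrm v}}&\cong&
\begin{array}{c}\text{rational sequences of}\\ \text{functions}\end{array}&\cong&
\begin{array}{c}\text{rational sequences of}\\ \text{polyhedra.}\end{array}
\end{array}
\]
Restriction to any length $L$ maps it onto the diagram of \cite[Theorem~1]{LY} in $dL$ variables.

\item[(ii)] \emph{Near-isometry.} Let the pair $A,A'$ have type $(n,m,B)$, let $L\ge mn^{5/2}$,
and suppose each accepts a word of length $L$. For every $T\ge L$ with $T\equiv L\pmod m$,
\[
 \bigl|\delta_T(A,A')-\delta_L(A,A')\bigr|=O\Bigl(B\,n^{3/4}\sqrt{m/L}\Bigr).
\]

\item[(iii)] \emph{Sharpness.} For every sufficiently large $n$, every $m\le n$ and every
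$L\ge mn^{5/2}$, there is a pair of type $(n,m,3)$, with $d\le n$, whose formal polynomials
coincide at all lengths up to $L$ and for which
\[
 \liminf_{T\to\infty}\delta_T(A,A')=\Omega\Bigl(n^{3/4}\sqrt{m/L}\Bigr).
\]
\end{itemize}
\end{theorem}

Part (i) combines the fixed-length triality with Kleene's theorem (Appendix~\ref{app:triality}).
The substance is in (ii) and (iii), proved in Appendices~\ref{app:upper} and~\ref{app:lower}.
The bound in (ii) does not depend on $T$, on $d$, or on the number of edges. Thus a recurrence
that fits a target on $m$ consecutive lengths, starting at $L$, fits it at every greater length
up to the stated error, on worst-case inputs.

\section{Extrapolation geometry}\label{sec:extrapolation}

Theorem~\ref{thm:main} says that $\Gamma_L$ nearly determines $\Gamma_T$. At a slower rate, one
can pass from the first to the second without knowing the recurrence. A \emph{copying map}
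$R:\R^{dT}\to\R^{dL}$ has the form $R(x)=(x_{t_1},\dots,x_{t_L})$.

\begin{proposition}\label{prop:extrapolate}
Let $3m\le L\le T$ and $T\equiv L\pmod m$. There are copying maps $R_i$ and probabilities $p_i$,
depending only on $T,L,m$, with the following property. For every recurrence $A$ of type
$(n,m,B)$ with $L\ge(n+2)m$ and $\Gamma_L^A\neq\emptyset$,
\[
 \frac1T\,d_H\Bigl(\Gamma_T^A,\ \frac TL\sum_ip_i\,(R_i^{\top}\times\mathrm{id})\,\Gamma_L^A\Bigr)
 =O\bigl(Bn\,(m/L)^{1/3}\bigr).
\]
\end{proposition}

The sum is a Minkowski sum. In the algebraic language, the statement is
$f_T(x)\approx\frac TL\sum_ip_if_L(R_ix)$. In the graph language, a long instance is close to a
weighted series composition of short instances, each reading a sample of the whole input. The
proof, in Appendix~\ref{app:upper}, samples contiguous blocks. The same device and exponent
appear for transformers in \cite{INL}. We do not claim that this exponent is optimal.

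\section{A complete classification of exact generalization}\label{sec:exact}

Fix a finite set $\Sigma$ of labels with rational coefficients and at least two distinct
exponents. Call $\Sigma$ \emph{$\mathrm f$-reduced} if its exponents are pairwise distinct, and
\emph{$\mathrm v$-reduced} if every label is a vertex of $\conv\Sigma+\R_{\ge0}e_{d+1}$. These
conditions say that the one-step polynomial is already in the normal form of the upper or the
lower row. A recurrence is \emph{deterministic} if it has one initial state and the edges
leaving each state have distinct labels.

\begin{theorem}\label{thm:exact}
Let $*\in\{\mathrm f,\mathrm v\}$, and consider recurrences with labels in $\Sigma$.
\begin{itemize}
\item[(i)] \emph{Reduced labels.} If $\Sigma$ is $*$-reduced, two recurrences with $n$ states in
total are $\approx_*$-equivalent as soon as they agree at level $*$ on all lengths up to $2^n$.
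Lengths up to $n$ suffice if both are deterministic.
\item[(ii)] \emph{All other labels.} If $\Sigma$ is not $*$-reduced, then $\approx_*$ is
undecidable, even for deterministic recurrences.
\item[(iii)] \emph{Boundaries.} If $\Sigma$ is not $\mathrm v$-reduced, it is undecidable whether
two deterministic recurrences have the same decision boundary at every length.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Disagreement at a given length is decidable. Hence in
cases (ii) and (iii) no computable function of $n$ bounds the first length of disagreement, and
no recursively enumerable calculus is sound and complete. The calculus of \cite[Theorem~2]{LY}
therefore has no effective extension to all recurrences. The weights $\Sigma=\{0,x,2x\}$
separate the two rows. For deterministic recurrences over this set, the polynomials at $n$
lengths determine all the polynomials, but no computable number of decision boundaries
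determines all the boundaries.

\section{Conclusion}

The triality extends from instances to recurrences, and one length retains their metric geometry
up to an error of order $n^{3/4}\sqrt{m/L}$. Exact equality, in contrast, can be certified from a
computable number of lengths only for reduced labels. Both results assume a state set that does
not grow with the input. We have not determined the optimal rate for $m>n$, for $L<mn^{5/2}$, or
for fixed input dimension $d$.

\appendix

\section{Background results}\label{app:background}

Besides \cite[Theorem~1]{LY} and textbook facts, we use four results.
\begin{itemize}
\item \emph{Stromquist--Woodall} \cite{SW}. Given $k$ finite nonatomic measures on an interval
and $\theta\in[0,1]$, some union of at most $k$ subintervals carries exactly the fraction
$\theta$ of each measure.
\item \emph{Spencer} \cite{Spencer}. For $u_1,\dots,u_k\in[-1,1]^k$ there are signs $\sigma_i$
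with $\|\sum_{i\le j}\sigma_iu_i\|_\infty=O(\sqrt k)$ for all $j\le k$.
\item \emph{Krob} \cite{Krob}. It is undecidable whether two finite automata with transition
weights in $\mathbb Z_{\ge0}$ give every nonempty word the same minimum weight. (Initial and
final weights can be absorbed into transitions, and the empty word checked separately.)
\item \emph{Condon--Lipton}, in the form of \cite[Theorem~1]{Rote}. For a probabilistic automaton
with two letters, one start state and transition probabilities in $\{0,\frac12,1\}$, it is
undecidable whether some word is accepted with probability greater than $\frac12$.
\end{itemize}
We need Spencer's theorem in a rearrangement form, which follows by Chobanyan's argument
\cite{Chob}.

\begin{lemma}\label{lem:order}
A list of at most $k$ vectors in $[-h,h]^{k}$ with sum zero can be ordered so that every partial
sum has max norm $O(h\sqrt k)$.
\end{lemma}
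\begin{proof}
Take an order minimizing the largest norm $E$ of a partial sum $s_j$. Choose signs whose partial
sums $s'_j$ have norm at most $E'=O(h\sqrt k)$. List the positively signed vectors in order, then
the others in reverse order. Each new partial sum is $(s_j+s_j')/2$ or $(s_j'-s_j)/2$ for some
$j$. By minimality $E\le(E+E')/2$, so $E\le E'$.
\end{proof}

\section{Proof of the triality (Theorem~\ref{thm:main}(i))}\label{app:triality}

\begin{proof}
The map $[A]\mapsto(f_T^A)_T$ is injective in each row by definition. By Kleene's theorem, the
accepted languages are those built from $\emptyset$ and single labels by union, concatenation and
iteration. These operations become $\oplus$, concatenation and iteration of sequences, so the
image consists of the rational sequences.

Disjoint union of recurrences realizes $\oplus$. The product graph, whose edges are pairs of
edges with their labels added, realizes $\odot$. The identities are the empty recurrence and a
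single loop labeled $(0,0)$.

The remaining arrows are those of \cite[Theorem~1]{LY}, applied at each length. They preserve
$\oplus$, $\odot$ and the embedding of variables into a larger set. They therefore preserve
concatenation and iteration, and map rational sequences onto rational sequences. Restriction to
length $L$ is onto, since a polynomial in $dL$ variables is computed by a recurrence with one
path of length $L$ for each monomial.
\end{proof}

To check \eqref{eq:delta}, put $f_T(x;\lambda)=\min_w(\lambda c(w)+\langle\alpha(w),x\rangle)$.
The lower support function of $\Gamma_T$ equals $f_T(x;\lambda)$ for $\lambda\ge0$ and $-\infty$
for $\lambda<0$. By separation,
\begin{equation}\label{eq:support}
 d_H(\Gamma_T^A,\Gamma_T^{A'})=\max_{\|x\|_\infty\le1,\ 0\le\lambda\le1}
 \bigl|f^A_T(x;\lambda)-f^{A'}_T(x;\lambda)\bigr|.
\end{equation}
Now use $f_T(x;\lambda)=\lambda f_T(x/\lambda)$ for $\lambda>0$, and continuity at $\lambda=0$.

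\section{Resampling: near-isometry and extrapolation}\label{app:upper}

\subsection{Blocks and classes}

Consider lengths $Nm+r$, where $r\in[m,2m)$ is fixed and $N\ge n$. An input consists of $N$
\emph{blocks} of $m$ steps and a \emph{tail} of $r$ steps. Since $M^{Nm+r}=M^r$, a recurrence
that accepts a word at one such length does so at all of them. We assume this is the case.

Fix $\lambda\in[0,1]$ and restrict to inputs with $\|x\|_\infty\le1$. Edge costs
$\lambda c+\langle\alpha,x_t\rangle$ lie in $[-B,B]$. Add $B$ to each and divide by $2Bm$, so
that a block costs between $0$ and $1$ and the tail costs between $0$ and $2$. Let $\val(x)$ be
the resulting optimum. At length $T=Nm+r$,
\begin{equation}\label{eq:normalize}
 \frac{f_T(x;\lambda)}{T}=2B\,\frac{\val(x)}{N}-B+O(B/N).
\end{equation}

As is usual for distance automata, we work with the idempotent Boolean matrix $M^m$. Write
$q\to q'$ if a path of exactly $m$ edges joins $q$ to $q'$. This relation is transitive. A
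\emph{class} is a maximal nonempty set $C$ with $q\to q'$ for all $q,q'\in C$. Classes are
disjoint, so the set $\mathcal C$ of classes has size at most $n$.

A nonempty chain $C_1\to\cdots\to C_k$ of distinct classes is \emph{admissible} for a recurrence
if one of its initial states has an arrow to $C_1$, and a path of $r$ edges leads from $C_k$ to a
final state. By transitivity and $M^{m+r}=M^r$, these conditions do not depend on the
representatives of the classes, and they pass to nonempty subchains.

Fix an input $x$ with $N$ blocks. Within a class, costs are additive up to a bounded error.

\begin{lemma}\label{lem:additive}
There are $a_1,\dots,a_N\in[0,1]^{\mathcal C}$ such that, for every class $C$, all $q,q'\in C$
and every nonempty interval $J$ of blocks, the cheapest path from $q$ to $q'$ reading $J$ has
cost within $2$ of $\sum_{j\in J}a_j(C)$.
\end{lemma}
\begin{proof}
Let $\varphi(J)$ be the least such cost over all $q,q'\in C$, with $\varphi(\emptyset)=0$. A path
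with both ends in $C$ lies in $C$ at every block boundary. Replacing its first or last block
moves that endpoint to any state of $C$, at extra cost at most $1$. So the cost with prescribed
endpoints lies in $[\varphi(J),\varphi(J)+2]$, and for consecutive intervals
\[
 \varphi(J)+\varphi(J')\le\varphi(J\cup J')\le\varphi(J)+\varphi(J')+1 .
\]
Set $a_j(C)=\varphi([1,j])-\varphi([1,j-1])$. This lies in $[0,1]$, since a path can be shortened
or extended by one block. By telescoping, $\sum_{j\in J}a_j(C)\in[\varphi(J),\varphi(J)+1]$.
\end{proof}

\subsection{Collages}

Put $a(t)=a_{\lceil t\rceil}$ for $0<t\le N$. A \emph{collage} is a finite list of real
subintervals of $[0,N]$, called \emph{pieces}, with repetitions allowed. Laying the restrictions
of $a$ to the pieces end to end gives a step function on $[0,\Lambda]$, where $\Lambda$ is the
total length. Its integral $\nu:[0,\Lambda]\to\R^{\mathcal C}$ is the \emph{profile} of the
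collage. Let $\mu$ be the profile of the single piece $[0,N]$.

For each recurrence and each continuous curve $\nu$, define
\[
 V(\nu)=\min\sum_{i=1}^k\bigl(\nu_{C_i}(t_i)-\nu_{C_i}(t_{i-1})\bigr),
\]
the minimum over admissible chains and \emph{switching times} $0=t_0\le\dots\le t_k=\Lambda$.
It has three properties.
\begin{itemize}
\item[(V1)] $V(\theta\nu(\cdot/\theta))=\theta V(\nu)$ for $\theta>0$, and
$|V(\nu)-V(\nu')|\le2\sum_C\sup_t|\nu_C(t)-\nu'_C(t)|$.
\item[(V2)] If $\nu$ is linear between consecutive points of a finite grid containing $0$ and
$\Lambda$, the minimum is attained at grid times.
\item[(V3)] Inserting or deleting a stretch of length $\eta$ in a collage changes $V$ by at most
$\eta$.
\end{itemize}
Property (V1) is immediate. For (V2), draw one uniform $u\in[0,1]$, and round each time up if its
relative position in its cell exceeds $u$, and down otherwise. This preserves the order of the
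times and the expected objective. For (V3), restrict or extend an optimal assignment of classes
to times, and use $0\le a\le1$.

\begin{lemma}\label{lem:collage}
A collage with $K$ pieces, integer length $\Lambda\ge n$ and profile $\nu$ determines an input $y$
with $\Lambda$ blocks such that $|\val(y)-V(\nu)|=O(K+n)$ for each recurrence. The map
$x\mapsto y$ is a copying map that depends only on the pieces. For the single piece $[0,N]$ it
is the identity.
\end{lemma}
\begin{proof}
Suppose first that all endpoints are integers. Let $y$ consist of the blocks of the pieces,
followed by the tail of $x$.

\emph{From a path to a chain.} Take an optimal path for $y$. Call a block \emph{internal} if the
path starts and ends it in one class. By transitivity, no state occurs at block boundaries on
both sides of a non-internal block. So fewer than $n$ blocks are non-internal, and some block is
internal. The maximal runs of internal blocks lie in distinct classes, which form an admissible
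chain. Cut these runs at the boundaries of the pieces. This gives at most $K+n$ intervals, and
Lemma~\ref{lem:additive} applies to each. Absorbing the non-internal blocks into neighboring runs
gives $V(\nu)\le\val(y)+2(K+n)+n$.

\emph{From a chain to a path.} By (V2), take an optimal chain with integer switching times, and
discard the classes that receive no time. Fix a state $q_i\in C_i$. Starting from a suitable
initial state, spend the first block of the $i$-th time interval moving to $q_i$. Then follow
cheapest paths that return to $q_i$ at each piece boundary and at time $t_i$. Finish along the
tail. Lemma~\ref{lem:additive} gives $\val(y)\le V(\nu)+2(K+n)+n+2$.

\emph{Real endpoints.} Shrink each piece to the whole blocks it contains. Restore the length by
appending at most $2K$ copies of the first block. The new collage has at most $3K$ pieces, and
$V$ has changed by $O(K)$ by (V3).
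\end{proof}

\begin{lemma}\label{lem:resample}
Let $N,N'\ge n$ and $N_0=\min(N,N')$. For every input $x$ with $N$ blocks there is an input $y$
with $N'$ blocks, copied from $x$, such that for both recurrences of the pair
\[
 \Bigl|\frac{\val(y)}{N'}-\frac{\val(x)}{N}\Bigr|
 =O\Bigl(\frac{n^{3/4}}{\sqrt{N_0}}+\frac{n^2}{N_0}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $\theta=N'/N$, $\rho=\lceil\theta\rceil$ and $P=\lceil\sqrt{N_0}/n^{1/4}\rceil$. Note that
$\rho/N'\le2/N_0$.

\emph{Straightening.} Cut $[0,N]$ into $P$ equal parts. Cut also at optimal switching times for
$V(\mu)$, for both recurrences. This gives at most $P+n$ cells. Let $\bar\mu$ be linear on each
cell and agree with $\mu$ at the cell endpoints. By (V2), $V(\bar\mu)$ is the minimum of the
objective for $\mu$ over grid times. The grid contains optimal times, so $V(\bar\mu)=V(\mu)$ for
both recurrences.

\emph{Dividing.} In a cell $I$, apply Stromquist--Woodall to Lebesgue measure and the measures
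with densities $a(\cdot)(C)$. We obtain at most $n+1$ intervals that together carry the fraction
$\theta/\rho$ of each measure. Their total length is at most $N'/P$. Subdivide them into at most
$2n+1$ pieces, each of length at most $h=N'/(Pn)$.

\emph{Balancing.} Let $\bar a_I$ be the mean of $a$ on $I$. The vectors
$u_J=\int_J(a-\bar a_I)$, one for each piece $J$, have max norm at most $h$ and sum to zero.
Order the pieces by Lemma~\ref{lem:order}, with $k=2n+1$, and repeat this list $\rho$ times. The
result has length $\theta|I|$.

Concatenating the lists in the order of the cells gives a collage of length $N'$ with
$K=O(\rho n(P+n))$ pieces. Let $\nu$ be its profile. The curve $\theta\bar\mu(\cdot/\theta)$ has
slope $\bar a_I$ on $\theta I$. Hence $\nu(t)-\theta\bar\mu(t/\theta)$ vanishes at the end of
each repetition. In between, it is a partial sum of the $u_J$ plus a contribution from part of
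one piece. Its max norm is therefore $O(h\sqrt n)$ throughout, and (V1) gives
\[
 |V(\nu)-\theta V(\mu)|=O(hn^{3/2})=O(N'\sqrt n/P).
\]
Apply Lemma~\ref{lem:collage} to this collage and to $[0,N]$. The quantity to be bounded is
\[
 O\Bigl(\frac{\sqrt n}{P}+\frac{K+n}{N'}+\frac nN\Bigr)
 =O\Bigl(\frac{\sqrt n}{P}+\frac{n(P+n)}{N_0}\Bigr),
\]
and the choice of $P$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The lengths $L$ and $T$ have the same tail length. Since $n\ge2$ and $L\ge mn^{5/2}$, the smaller
block count satisfies $N_0\ge L/m-2\ge\max(n,L/(2m))$. The error in Lemma~\ref{lem:resample} is
then $O(n^{3/4}\sqrt{m/L})$. Take a maximizer $(x,\lambda)$ of \eqref{eq:support} at length $T$
and resample $x$ to length $L$. By \eqref{eq:normalize},
$\delta_L\ge\delta_T-O(Bn^{3/4}\sqrt{m/L})$. Resampling from $L$ to $T$ gives the other
inequality.
\end{proof}

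\begin{proof}[Proof of Proposition~\ref{prop:extrapolate}]
Let $N\ge N'$ be the block counts of $T$ and $L$, so that $N'\ge\max(n,L/(3m))$. Put
$\theta=N'/N$, $K=\lceil N'^{2/3}\rceil$ and $h=N'/K$. Cut $[0,N]$ into $K$ equal cells. View
each cell as a circle, and independently choose in it a uniformly random arc of length $h$. The
arcs form a collage of length $N'$ with at most $2K$ pieces. Lemma~\ref{lem:collage} turns it
into a random copying map $R$, whose law depends only on $T,L,m$.

The difference $\nu_C(jh)-\theta\mu_C(jh/\theta)$ is a sum of $j$ independent centered terms of
size at most $h$. By Doob's inequality, its largest absolute value over $j\le K$ has expectation
at most $2h\sqrt K$. Intermediate times add at most $h$. By (V1) and Lemma~\ref{lem:collage},
\[
 \mathbb E\,\Bigl|\frac{\val(Rx)}{N'}-\frac{\val(x)}N\Bigr|
 =O\Bigl(\frac n{\sqrt K}+\frac{K+n}{N'}\Bigr)=O(nN'^{-1/3}).
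\]
The Minkowski sum in the statement has lower support function
$\frac TL\,\mathbb Ef_L(Rx;\lambda)$. Conclude by \eqref{eq:normalize} and the argument for
\eqref{eq:support}.
\end{proof}

\section{Proof of sharpness (Theorem~\ref{thm:main}(iii))}\label{app:lower}

We use a form of the classical embedding of $\ell_2$ into $\ell_1$ by random signs.

\begin{lemma}\label{lem:rows}
There is an integer $\kappa\ge1$ such that, for every $d$ and $k=\kappa d$, there are
$g_1,\dots,g_k\in[-1,1]^d$, each with coordinate sum zero, satisfying
\[
 \frac1k\sum_i|\langle g_i,z\rangle|\ge\frac{\|z\|_1}{30\sqrt d}
\]
for every $z\in\R_{\ge0}^d$ with at most $d/2$ nonzero entries.
\end{lemma}
\begin{proof}
Draw $\gamma_1,\dots,\gamma_k\in\{\pm1\}^d$ independently and uniformly, and put
$\Psi(v)=\frac1k\sum_i|\langle\gamma_i,v\rangle|$. For a Euclidean unit vector $v$, Khintchine's
inequality gives $1/\sqrt3\le\mathbb E\Psi(v)\le1$. The summands are independent and subgaussian,
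so $\Psi(v)$ is within $1/10$ of its mean except with probability $2e^{-\Omega(k)}$. For large
$\kappa$, some outcome has this property at every point of a $\frac14$-net of the sphere of size
at most $9^d$. As $\Psi$ is a seminorm, its maximum on the sphere is then at most
$\frac43\cdot\frac{11}{10}$, and its minimum is at least
$\frac1{\sqrt3}-\frac1{10}-\frac{11}{30}>\frac1{10}$.

Put $g_i=\frac12(\gamma_i-\bar\gamma_i\mathbf 1)$, where a bar denotes the mean coordinate. Then
$\langle g_i,z\rangle=\frac12\langle\gamma_i,z-\bar z\mathbf 1\rangle$. The zero entries of $z$
alone give $\|z-\bar z\mathbf1\|_2\ge\|z\|_1/\sqrt{2d}$, and $20\sqrt2<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Set
\[
 d=\Bigl\lfloor\frac n{4(6\kappa+1)}\Bigr\rfloor\ge4,\qquad k=\kappa d,\qquad
 p=\lceil m/2\rceil,\qquad \eps=10^{-3}d^{3/4}\sqrt{p/L}.
\]
Since $L\ge pd^{5/2}$, we have $\eps\le10^{-3}/\sqrt d$. An edge \emph{reads} the letter
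$b\in[d]$ if its exponent is $e_b$. The exponents at length $T$ then correspond to words
$w\in[d]^T$.

\emph{A recurrence that detects imbalance.} The states of $A$ lie on ordered levels
\[
 o_0<\{(1,\pm)\}<o_1<\dots<\{(k,\pm)\}<o_k.
\]
The state $o_0$ is initial and all states are final. Each state has edges, reading every letter,
to itself and to all states on later levels. An edge reading $b$ has coefficient $\eps$ if it
enters some $o_i$, and $\eps\mp g_i(b)$ if it enters $(i,\pm)$. The coefficient of $w$ in
$f_T^A$ is thus $\eps T-G(w)$, where
\[
 G(w)=\max_{J_1<\dots<J_k}\ \sum_{i=1}^k\Bigl|\sum_{t\in J_i}g_i(w_t)\Bigr|
\]
and the $J_i$ are disjoint intervals of positions, in order and possibly empty.

\emph{A recurrence that charges for changes.} The recurrence $E$ has a state for each $b\in[d]$.
It is initial and final, and has a loop reading $b$ with coefficient $0$. A shared corridor of
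$p$ steps, with $p-1$ inner states, leads from any of these states to any of them. A corridor
step may read any letter and has coefficient $1$. Let $H(w)\in[0,\infty]$ be the coefficient of
$w$ in $f^E_T$.

Let $A'$ be the disjoint union of $A$ and $E$. The pair $A,A'$ has $2(3k+1)+d+p-1\le n$ states.
The adjacency matrix of $A$ is idempotent, and the $j$-th power of that of $E$ is all ones for
$j\ge2p-1$. Since $2p-1\le m$, the pair has type $(n,m,3)$.

\emph{Agreement up to length $L$.} Let $w$ have length $T\le L$. We must show that
$\eps T-G(w)\le H(w)$. Both $G$ and $H$ are nonnegative, so we may assume $H(w)<\eps T$ and prove
$G(w)\ge\eps T$. Fix an optimal path of $E$ for $w$. It has fewer than $\eps T$ corridor steps.

Put $\ell_0=\lfloor pd/(16\eps)\rfloor\ge pd/(32\eps)$ and $\ell=\min(\ell_0,T)$. Take
$W=\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint windows of length $\ell$. At least half of them
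contain at most $4\eps\ell$ corridor steps; call these \emph{good}. Between two loop steps
reading different letters there are at least $p$ corridor steps. So the loop steps of a good
window read at most $1+4\eps\ell/p\le d/2$ distinct letters, and there are at least $\ell/2$
such steps. Apply Lemma~\ref{lem:rows} to their letter counts. For every good window $J$,
\[
 \frac1k\sum_{i=1}^k\Bigl|\sum_{t\in J}g_i(w_t)\Bigr|
 \ge\frac{\ell}{60\sqrt d}-4\eps\ell\ge\frac{\ell}{100\sqrt d}.
\]
Choose $j=\min(k,\lceil W/2\rceil)$ good windows, in order, and arrange these absolute sums in a
$j\times k$ array. The array has fewer than $2k$ diagonals. Along each diagonal both the window
and the index $i$ increase, so each is a valid choice in the definition of $G$. Averaging over
the diagonals gives $G(w)\ge j\ell/(200\sqrt d)$.
\begin{itemize}
\item If $j=\lceil W/2\rceil$, then $G(w)\ge T/(800\sqrt d)\ge\eps T$.
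\item Otherwise $j=k\ge d$ and $W>1$, so $\ell=\ell_0$. Then
$G(w)\ge pd^{3/2}/(6400\eps)=10^6\eps L/6400\ge\eps T$.
\end{itemize}

\emph{Disagreement at large lengths.} Let $w$ have length $T$ and cycle through the letters
$1,\dots,d$ in runs of length $\lceil\sqrt T\rceil$. Every $g_i$ sums to zero over a period, so
$G(w)\le kd\lceil\sqrt T\rceil$. For large $T$, crossing the corridor once for each change of
letter gives $H(w)\le p\sqrt T$.

Let $x_t(b)$ be $-1$ if $b=w_t$ and $1$ otherwise. Changing one letter of $w$ raises the linear
part of the cost by $2$ and changes $G$ by at most $2$. Hence $f_T^A(x)=\eps T-G(w)-T$, whereas
$f_T^{A'}(x)\le H(w)-T$. By \eqref{eq:delta},
$\liminf_T\delta_T\ge\eps=\Omega(n^{3/4}\sqrt{m/L})$.
\end{proof}

\section{Proof of the classification (Theorem~\ref{thm:exact})}\label{app:exact}

The polynomials of a recurrence depend only on its accepted words. It therefore suffices to
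specify regular languages over $\Sigma$, and these can always be accepted deterministically.

\begin{proof}[Proof of (i)]
If $\Sigma$ is $\mathrm f$-reduced, a word is determined by its exponent, so the formal
polynomial determines the accepted words of its length. If $\Sigma$ is $\mathrm v$-reduced, each
label $b$ is the unique cheapest label at some input $x^b$. A word $w$ is then the unique
cheapest word of $\Sigma^T$ at $(x^{w_1},\dots,x^{w_T})$, and the value of $f_T$ there reveals
whether $w$ is accepted.

In either case $\approx_*$ is equality of languages. The subset construction on the disjoint
union gives a deterministic automaton with at most $2^n$ states, or $n+1$ states if both
recurrences are deterministic. In such an automaton with $k$ states, inequivalent states are
separated by a word of length at most $k-2$. Apply this to the states reached after the first
letter.
\end{proof}

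\begin{lemma}\label{lem:simplex}
If $\Sigma$ is $\mathrm f$-reduced but not $\mathrm v$-reduced, there are an even $K\ge2$ and
words $U,Z_1,\dots,Z_K$ of equal length such that the $\alpha(Z_i)$ are affinely independent,
\[
 \alpha(U)=\frac1K\sum_i\alpha(Z_i),\qquad\text{and}\qquad c(U)\ge\frac1K\sum_ic(Z_i).
\]
\end{lemma}
\begin{proof}
Some label $u$ lies weakly above a convex combination of the other labels, and the weights can
be taken rational. Clearing denominators gives a list $b_1,\dots,b_K\in\Sigma\setminus\{u\}$,
with $K$ even, whose mean exponent is $\alpha(u)$ and whose mean coefficient is at most $c(u)$.
The $\alpha(b_i)$ are not all equal, since each differs from $\alpha(u)$.

Index positions by the permutations $\sigma$ of $[K]$, and put $U=u^{K!}$ and
$Z_i=(b_{\sigma(i)})_\sigma$. The two displayed relations hold at each position. Suppose
$\sum_i\xi_i=0$ and $\sum_i\xi_i\alpha(b_{\sigma(i)})=0$ for all $\sigma$. Given $i\ne j$, choose
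$\sigma$ with $\alpha(b_{\sigma(i)})\ne\alpha(b_{\sigma(j)})$. Subtracting the equation for the
permutation that exchanges these two values gives $\xi_i=\xi_j$. Hence $\xi=0$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Repeated exponents.} Suppose $\Sigma$ contains $a_0=(\alpha,c)$ and $a_1=(\alpha,c+\gamma)$
with $\gamma>0$. Let $b\in\Sigma$ have exponent $\beta\ne\alpha$. Take two min-plus automata with
alphabet $[k]$ and weights at most $W$. Replace each transition with letter $i$ and weight $j$ by
a path spelling $a_1^ja_0^{W-j+i}b^{k-i}$. The exponent of this path depends only on $i$ and
determines $i$. Its coefficient is $\gamma j$ plus a constant depending only on $i$. So the
resulting recurrences are $\approx_{\mathrm f}$-equivalent exactly when the automata are
equivalent. All exponents are vertices of the cube $[\alpha,\beta]^T$, so every point of the
lifted support is a vertex of $\Gamma_T$. Thus $\approx_{\mathrm v}$ and $\approx_{\mathrm f}$
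coincide on these recurrences, and both are undecidable by Krob's theorem.

\emph{Distinct exponents.} In the remaining case $*=\mathrm v$ and Lemma~\ref{lem:simplex}
applies. Consider a distribution on the blocks $U,Z_1,\dots,Z_K$. By affine independence:
\begin{itemize}
\item[(a)] its mean exponent is $\alpha(Z_i)$ if and only if it is concentrated on $Z_i$;
\item[(b)] its mean exponent is $\alpha(U)$ if and only if all the $Z_i$ have equal mass, and
then its mean coefficient is at most $c(U)$.
\end{itemize}

Take a probabilistic automaton as in Appendix~\ref{app:background}, with states $1,\dots,s$ and
letters $1,2$. For each state and letter, a fair coin selects a first or a second successor,
possibly equal. Build $A$ as follows. It begins in the start state. From state $q$, a
\emph{round} reads
\[
 Z_b\,U^{q-1}Z_i\,U^{s-q},\qquad b\in\{1,2\},\quad i\in[K].
\]
It then moves to the first successor of $(q,b)$ if $i\le K/2$, and to the second otherwise.
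After any number of rounds, $A$ ends by reading one block $Z_i$. If the current state is
accepting we require $i\le K/2$; otherwise $i$ is arbitrary.

For an input word $v=b_1\cdots b_k$ of the probabilistic automaton, put
$Y_v=Z_{b_1}U^s\cdots Z_{b_k}U^s\,U$. We claim that
\begin{equation}\label{eq:probe}
 (\alpha(Y_v),c(Y_v))\in\Gamma^A_{|Y_v|}\iff\Pr(v\text{ is accepted})\le\tfrac12 .
\end{equation}
Membership gives a distribution on accepted words, all with $k$ rounds, whose mean exponent is
$\alpha(Y_v)$. By (a), round $j$ opens with $Z_{b_j}$. In the $q$-th block after that, only words
currently in state $q$ read some $Z_i$. By (b), the index $i$ is uniform given the state. By
induction, the state after each round has the same distribution as in the probabilistic
automaton. The index in the last block is uniform by (b), and accepting states use only its
first $K/2$ values. So the acceptance probability is at most $\frac12$.

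Conversely, run the rounds with independent uniform indices. If the acceptance probability is at
most $\frac12$, the last index can be made uniform while remaining at most $K/2$ in accepting
states. By (a) and (b), the resulting distribution has mean exponent $\alpha(Y_v)$ and mean
coefficient at most $c(Y_v)$. This proves \eqref{eq:probe}.

Let $A'$ accept the words of $A$ together with all the $Y_v$, which form a regular language. By
\eqref{eq:probe}, $A\approx_{\mathrm v}A'$ if and only if no word is accepted with probability
greater than $\frac12$. This is undecidable.
\end{proof}

\begin{proof}[Proof of (iii)]
Choose labels $a,b\in\Sigma$ with different exponents, and view them as affine functions. Let
$\hat A$ accept the words $aw$ with $w$ accepted by $A$, and the words $ba^T$ with $T\ge1$. At
length $T+1$, the monomial of $ba^T$ is the unique minimizer precisely on
\[
 \Omega_A=\Bigl\{(x_0,x):\ b(x_0)-a(x_0)<f_T^A(x)-\sum_{t=1}^Ta(x_t)\Bigr\}.
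\]
This open convex set is a connected component of the complement of the decision boundary. Since
$b-a$ takes every real value, $\Omega_A$ determines $f_T^A$, and $\Omega_A$ meets $\Omega_{A'}$
for every $A'$. Equal boundaries therefore force $\Omega_A=\Omega_{A'}$, and hence
$f_T^A=f_T^{A'}$. Conversely, a function determines its boundary as the set where it is not
differentiable. So $\hat A$ and $\hat A'$ have the same boundary at every length if and only if
$A\approx_{\mathrm v}A'$, and (ii) applies.
\end{proof}

\end{document}
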